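# Beyond the k/ε Barrier: Consistent Low-Rank Approximation by Multiscale Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study consistent low-rank approximation, where the rows of a matrix $A$ arrive online and a learner must always hold a near-optimal rank-$k$ subspace. The learner pays the squared distance between consecutive subspaces, called the recourse. Existing upper bounds grow at least like $k/\varepsilon$, and we show that this product can be avoided.

For additive error $\varepsilon\|A\|_F^2$ on $n\times d$ integer matrices with entries bounded by $M$, we give a deterministic algorithm with recourse $O(\varepsilon^{-1}\log(2k)\log(ndM))$. This improves the dependence on $k$ exponentially, and we prove a matching lower bound. For relative error $1+\varepsilon$ on polynomially conditioned streams, we show that the optimal randomized recourse is $k+\sqrt k/\varepsilon$ up to logarithmic factors, while deterministic algorithms need $\Omega(k/\varepsilon)$. The main algorithm carries the step toward the minimizer from Greedy Online Balanced Descent over to subspaces, and applies it at every scale of the spectrum.

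## 1 Introduction

In consistent low-rank approximation, a learner receives the rows $a_1,a_2,\dots$ of a matrix one at a time. After row $t$ it chooses a rank-$k$ orthogonal projection $P_t$, which must nearly minimize the reconstruction error on all rows seen so far. It then pays $\|P_t-P_{t-1}\|_F^2$. The sum of these payments is the *recourse*.

Woodruff and Zhou [1] introduced the problem, following work on consistent clustering [2]. Their motivation is that principal components serve as features, so changing them forces downstream models to be retrained. The same penalty appeared earlier in evolutionary spectral clustering [3].

For additive error, [1] obtains recourse $O(\frac k\varepsilon\log(ndM))$. For relative error, it obtains $O(\frac{k}{\varepsilon^2}\log^3 n)$ on streams of polynomial online condition number, and $\frac{k^{3/2}}{\varepsilon^2}\operatorname{polylog}(ndM)$ on general integer streams. It also states an $\Omega(\frac k\varepsilon\log\frac nk)$ lower bound for relative error. Together these results suggest that $k/\varepsilon$ is the right order.

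Smoothed Online Convex Optimization gives a reason to doubt this. Goel, Lin, Sun and Wierman [4] determined the optimal competitive ratio for strongly convex costs with squared movement, using two observations. Squared movement makes many short steps much cheaper than one long step. Also, local descent can fail to approach the minimizer, and a small step directly toward it repairs this. Recourse is a squared movement cost too. However, subspaces do not form a convex set, and the reconstruction error has saddle points and no guaranteed curvature.

**Contributions of this paper.** We overcome these obstacles and determine the optimal recourse in two settings.

| Guarantee | Upper bound in [1] | New upper bound | New lower bound |
|---|---|---|---|
| Additive | $O(\frac k\varepsilon\log ndM)$ | $O(\frac{\log 2k}\varepsilon\log ndM)$ | $\Omega(\frac{\log 2k}\varepsilon\log M)$ |
| Relative, polynomially conditioned | $O(\frac k{\varepsilon^2}\log^3n)$ | $\tilde O(k+\frac{\sqrt k}\varepsilon)$ | $\Omega(k+\frac{\sqrt k}\varepsilon)$ |

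First, Theorems 1 and 2 prove the lower bounds, which hold for randomized algorithms.

Second, we introduce Multiscale Descent. Theorem 3 shows that it stays within any nondecreasing tolerance $\delta_t$ of the optimum while paying $O(\log(2k)\|a_t\|^2/\delta_t)$ in *every* round. It is deterministic and needs no eigengap.

Third, Theorem 4 combines Multiscale Descent with a slowly moving random subspace to obtain the bound for relative error.

Finally, Section 5 explains why the construction behind the lower bound in [1] does not force recourse $k/\varepsilon$.

## 2 Model & Preliminaries

Fix $1\le k<d$ and $0<\varepsilon\le1$. Let $A_t$ be the matrix with nonzero rows $a_1,\dots,a_t\in\mathbb R^d$, and let $C_t=A_t^\top A_t$. Define
$$f_t(P)=\operatorname{tr}(C_t(I-P)),\qquad \mathrm{OPT}_t=\min_P f_t(P),$$
where $P$ ranges over orthogonal projections of rank $k$. The recourse is $\sum_{t\le n}\|P_t-P_{t-1}\|_F^2$, and one move costs at most $2k$.

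**Additive and relative error.** An algorithm has *additive error* $\varepsilon$ if $f_t(P_t)\le \mathrm{OPT}_t+\varepsilon\|A_t\|_F^2$ for all $t$. It has *relative error* $\varepsilon$ if $f_t(P_t)\le(1+\varepsilon)\mathrm{OPT}_t$ for all $t$. For randomized algorithms, the stream is fixed in advance.

Let $t_0$ be the first round with $\mathrm{OPT}_t>0$. We measure conditioning by $\kappa=\|A_n\|_F^2/\mathrm{OPT}_{t_0}$, with $\kappa=1$ if there is no such round. This is at most $d$ times the squared ratio of the largest singular value of $A_n$ to the smallest nonzero singular value of any prefix.

**Spectral notation.** Dropping $t$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C$. Put $\sigma=\lambda_{k+1}$, and let $V$ project onto the first $k$ eigenvectors. A scalar added to a matrix stands for a multiple of $I$. Since $\operatorname{tr}V=\operatorname{tr}P$,
$$f(P)-\mathrm{OPT}=\operatorname{tr}\big((C-\sigma)_+(I-P)\big)+\operatorname{tr}\big((\sigma-C)_+P\big).\tag{1}$$
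The *misplaced mass* of $P$ is $p=\operatorname{tr}(V(I-P))=\operatorname{tr}((I-V)P)\le k$.

We write $\|\cdot\|_1$ for the trace norm and $\lesssim$ for inequality up to an absolute constant. For projections of equal rank, $\operatorname{dist}(P,Q)=\|(I-P)Q\|_F=\|P-Q\|_F/\sqrt2$.

We often use *interlacing*: if $C'=C+aa^\top$, then $\lambda_i\le\lambda_i'\le\lambda_{i-1}$. So the intervals $[\lambda_i,\lambda_i']$ do not overlap, and their total length is $\|a\|^2$.

**Online Balanced Descent.** OBD [5] moves in each round onto a level set of the current cost. Greedy OBD [4] follows this with a step toward the minimizer, whose size is set by the curvature. The proof of Theorem 5 in [4] shows why such a step matters without convexity: a proximal method can stay forever at a local maximum.

## 3 Lower Bounds

We begin with what no algorithm can do. The bounds for randomized algorithms hold even if the error guarantee may fail with probability $1/100$ in each round.

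**Theorem 1.** *Let $\varepsilon\le10^{-3}$ and $M\ge k/\varepsilon$. Every randomized online algorithm with additive error $\varepsilon$ has expected recourse $\Omega(\varepsilon^{-1}\log(2k)\log M)$ on some integer stream with entries bounded by $M$, $d=2k$ and $n=O(k\varepsilon^{-1}\log M)$.*

A rotation spread over $s$ rounds costs about $1/s$. The adversary sets a deadline and, $s$ rounds before it, reveals a random direction with weight proportional to $1/s$. The learner must finish most of these rotations on time, so it pays a harmonic sum.

**Theorem 2.** *Let $k\ge7$, and consider streams with $d,\kappa=O(k)$ and $n=O(k/\varepsilon)$. In the worst case over such streams, relative error $\varepsilon$ requires expected recourse $\Omega(k+\sqrt k/\varepsilon)$ from a randomized online algorithm, and recourse $\Omega(k/\varepsilon)$ from a deterministic one.*

In the randomized construction, the learner discards about $\sqrt k$ directions. Each row makes a random weak direction too heavy to discard. It takes about $\sqrt k$ such rows to raise the optimum by a factor $1+\varepsilon$.

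## 4 Algorithms

The first construction suggests a schedule. Let $\mu$ be about the tolerance divided by $\log k$. At distance $b$ from $\sigma$ in the spectrum, allow $\mu/b$ misplaced directions, and correct each over $\mu/b$ rounds. Only about $\log k$ scales contribute to the error, and a row of squared norm $b$ costs about $b/\mu$.

The difficulty is that one row can change every eigenvector, so individual directions cannot be tracked. Corrections at different scales might also undo each other.

### 4.1 Multiscale Descent

A direction at angle $\vartheta$ from $P$ contributes in proportion to $\sin^2\vartheta$. This has zero slope at $\pi/2$, exactly where a new direction may appear. Following [4], we therefore descend on a distance to the target. For $G\succeq0$, let
$$\Psi(G,P)=\operatorname{tr}G-\|GP\|_1 .$$
This is a weighted squared Procrustes distance, related to the Bures distance [6]. When $G$ is a projection, it replaces $\sin^2\vartheta$ by $1-\cos\vartheta$.

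Suppose $0\preceq G\preceq I$ and $\operatorname{rank}G\le\operatorname{rank}P$. Let $U$ be an orthonormal basis of the range of $P$. Choose a polar decomposition $GU=OS$ with $S\succeq0$, $O^\top O=I$ and $\operatorname{range}O\supseteq\operatorname{range}G$; the rank condition makes this possible. Define
$$\mathrm{Step}(G,P,s)=\text{the projection onto the column span of }U+sGO .$$
For $G=V$, this turns $P$ toward the minimizer, as in Greedy OBD. We use one $G$ for each scale.

Fix a smooth nondecreasing function $g$ with $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$. A *scale* is a number $b=2^m$ with $m\in\mathbb Z$. Let $y_b$ be the unique integer multiple of $b$ with $b\le\sigma-y_b<2b$, and set
$$G_b=g\Big(\frac{C-\sigma-b}{b}\Big),\qquad H_b=g\Big(\frac{y_b-C}{b}\Big).$$
Given $\mu>0$, put $\varphi(x)=\min(x,x^2)$ and
$$h(y,v)=512\,\varphi(\mu/v)+\frac2v\sum_{i\le k}(y+v-\lambda_i)_+,\qquad c(y)=\inf_{v>0}h(y,v).$$
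At every scale, the algorithm maintains an *upper* and a *lower* constraint:
$$\Psi(G_b,P)\le\varphi(\mu/b),\qquad \Psi(H_b,I-P)\le c(y_b).\tag{2}$$
The two sides differ because $\sigma$ only increases, which tightens the lower constraints. The grid points $y_b$ and the sum in $h$ keep this tightening gradual.

> **Algorithm 1: Multiscale Descent** (round $t$, tolerance $\delta_t$)
>
> 1. Set $P\leftarrow P_{t-1}$, $C\leftarrow C_t$ and $\mu\leftarrow\delta_t/(6144(5+\log_2k))$.
> 2. For each scale $b\in(\mu/k,\lambda_1)$ in increasing order, set $P\leftarrow\mathrm{Descend}(G_b,P,\varphi(\mu/b))$.
> 3. For the same scales in the same order, set $P\leftarrow I-\mathrm{Descend}(H_b,I-P,c(y_b))$.
> 4. Return $P_t=P$.
>
> $\mathrm{Descend}(G,Q,c)$: while $\Psi(G,Q)>c$, set $\gamma\leftarrow\|(I-Q)G\|_F$, $s\leftarrow\min\{1,4(\Psi(G,Q)-c)/\gamma^2\}$ and $Q\leftarrow\mathrm{Step}(G,Q,s)$. Return $Q$.

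The analysis rests on the fact that a step for one constraint never increases the left side of any other. Each level set can therefore be reached separately. We state the result with a general initial matrix, for later use.

**Theorem 3.** *Let $C_0\succeq0$, let $P_0$ be optimal for $C_0$, and let $C_t=C_{t-1}+a_ta_t^\top$. For any tolerances $0<\delta_1\le\delta_2\le\cdots$, Algorithm 1 satisfies, in every round,*
$$f_t(P_t)\le\mathrm{OPT}_t+\delta_t\qquad\text{and}\qquad\|P_t-P_{t-1}\|_F^2\lesssim\log(2k)\,\frac{\|a_t\|^2}{\delta_t}.$$

Take $\delta_t=\varepsilon\|A_t\|_F^2$. Since $\sum_t\|a_t\|^2/\|A_t\|_F^2\le1+\ln(\|A_n\|_F^2/\|a_1\|^2)$, we obtain the following.

**Corollary 1.** *On integer streams with entries bounded by $M$, Algorithm 1 has additive error $\varepsilon$ and recourse $O(\varepsilon^{-1}\log(2k)\log(ndM))$.*

The streams of Theorem 1 have $\log(ndM)=O(\log M)$, so this is optimal up to a constant.

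### 4.2 Randomized Multiscale Descent

For relative error, we distinguish two regimes.

When $\sigma$ is below about $\mathrm{OPT}/\sqrt k$, we flatten the large eigenvalues and apply Theorem 3. Otherwise, every accurate subspace has misplaced mass $O(\sqrt k)$, and we spread that mass at random, much as in randomized paging [7].

The random subspace has the distribution produced by subspace iteration [8, 9]. Related sketches are used in online eigenvector learning [10, 11]. We move it between rounds by infinitesimal optimal transport of Gaussians [6].

Assume that $n$ and $\kappa$, or upper bounds on them, are known. Put $L=24\ln(nd\kappa/\varepsilon)$ and $q=32L/\varepsilon$.

> **Algorithm 2: Randomized Multiscale Descent**
>
> Before $t_0$, keep all rows inside the subspace, replacing one direction when the rank grows.
>
> Afterwards, a *phase* consists of the rounds with $\mathrm{OPT}_t\in[\Lambda,2\Lambda)$, where $\Lambda=2^r\mathrm{OPT}_{t_0}$ and $r=0,1,\dots$. Put $\theta=\Lambda/\sqrt k$. Since $\sigma_t$ is nondecreasing, each phase has two consecutive parts, possibly empty.
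>
> 1. *While $\sigma_t<\theta$.* Let $B_t=\theta(C_t+\theta)^{-1}$. Run Algorithm 1 on the matrices $I-B_t$, starting from the exact optimum, with tolerance $\delta=\min\{1/4,\varepsilon\sqrt k/8\}$. If it returns $\tilde P_t$, output the projection with kernel $B_t\ker\tilde P_t$.
> 2. *While $\sigma_t\ge\theta$.* In the first round, draw $Y\in\mathbb R^{d\times k}$ with independent $N(0,(C_t+\theta)^q)$ columns. In each later round, let $\Sigma(s)=(C_{t-1}+sa_ta_t^\top+\theta)^q$. Evolve $\dot Y=\Xi Y$ over $s\in[0,1]$, where $\Xi$ is the symmetric solution of $\Xi\Sigma+\Sigma\Xi=\dot\Sigma$. Output the projection $R_t$ onto the span of $Y$ if $f_t(R_t)\le(1+\varepsilon)\mathrm{OPT}_t$, and output $V_t$ otherwise.

**Theorem 4.** *Algorithm 2 always has relative error $\varepsilon$, and its expected recourse is $O(kL^2+\varepsilon^{-1}\sqrt k\,L^5)$.*

This matches Theorem 2 up to the powers of $L$, whose optimal values we leave open. For exponentially ill-conditioned streams, $L$ is large and we claim no improvement. Both algorithms store $C_t$ and use exact real computation; we have not optimized their time or space.

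## 5 Revisiting the k/ε Lower Bound

Theorem 3 also gives relative error deterministically when the residual is a fixed fraction of the data. Restarting at round $t_1$ with $\delta_t=\varepsilon\,\mathrm{OPT}_t$ yields the following.

**Corollary 2.** *Suppose $\mathrm{OPT}_t\ge\|A_t\|_F^2/r$ for all $t\ge t_1$. From round $t_1$ on, relative error $\varepsilon$ can be maintained deterministically with recourse*
$$O\Big(k+\frac{r\log(2k)}{\varepsilon}\log\frac{\|A_n\|_F}{\|A_{t_1}\|_F}\Big).$$

The construction described in [1, §1.3] alternates between two orthogonal blocks of $k$ coordinates. The optimum grows by a factor $1+O(\varepsilon)$ per phase, and each phase is charged $\Omega(k)$.

That charge is valid if a phase counts as one move. When recourse is paid after each row, the move can be subdivided, since squared distances do not obey the triangle inequality. Indeed, the two blocks have comparable weight, so Corollary 2 applies with $r=O(1)$ and gives an amortized cost of $O(\log 2k)$ per phase.

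Theorem 4 shows more. Suppose $d$, $\kappa$ and $1/\varepsilon$ are polynomial in $n$, and both $k$ and $1/\varepsilon$ exceed a sufficiently large power of $\log n$. Then no stream forces an offline algorithm to pay $\Omega(k/\varepsilon)$.

# Appendices

## A Proof of Theorem 1

We construct a random stream that does not depend on the algorithm. Averaging then gives a fixed stream. Every row is a multiple of a coordinate vector, so $C$ is diagonal.

Put $m=\lceil k/4\rceil$, $\eta=\sum_{s\le m}1/s$ and $N=\lfloor1/(1000\varepsilon)\rfloor$. We maintain an integer *floor*, initially zero. A coordinate is *raised* if its diagonal entry exceeds the floor.

For each power of four $W\in[k,M^2/17]$, in increasing order, run $N$ blocks of the following form.

1. For $s=m,\dots,1$, choose $i_s$ uniformly among the coordinates that are not raised. Send $\sqrt{w_s}\,e_{i_s}$, where $w_s=W/4^{\lfloor\log_4s\rfloor}\in[W/s,4W/s)$.
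2. Increase the floor by $\Delta=\lceil16W\eta/k\rceil\le17W\eta/k$. Bring each entry that is below the new floor up to it. By the four-square theorem, four integer rows per coordinate suffice.

Since $\eta\le k$, all row entries are integers bounded by $M$. There are $\Theta(\varepsilon^{-1}\log M)$ blocks, each with $O(k)$ rows.

A coordinate drawn with index $s$, $r\ge1$ blocks ago, has remained raised only if $r<k/(4s\eta)$, because $\Delta$ never decreases. Summing over $s$, earlier blocks account for at most $k/4$ raised coordinates. So fewer than $k/2$ coordinates are raised before any draw, and at most $k$ after it. In particular, $\sigma$ equals the floor at the end of step 1.

Fix a block, and let $T$ be the last round of its step 1. Coordinate $i_s$ is sent in round $T-s+1$ and is uniform among at least $3k/2$ coordinates. Hence
$$\mathbb E\,(P_{T-s})_{i_si_s}\le2/3 .$$

A block adds at most $4W\eta+2k\Delta\le38W\eta$ to the trace. Summing over the stages so far gives $\varepsilon\|A_T\|_F^2\le\frac43\cdot38\,\varepsilon NW\eta\le0.06\,W\eta$. If $P_T$ is accurate, then (1) implies
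$$\sum_s\frac{(P_T)_{i_si_s}}s\ge0.94\,\eta .$$
Put $x_s=(P_T-P_{T-s})_{i_si_s}$. Then $\mathbb E\sum_sx_s/s\ge(0.99\cdot0.94-2/3)\eta\ge\eta/4$.

The $i_s$ are distinct, and the change $x_s$ takes place over $s$ rounds. Applying Cauchy–Schwarz twice, the recourse of the block is at least
$$\sum_s\frac{x_s^2}{s}\ge\frac1\eta\Big(\sum_s\frac{x_s}{s}\Big)^2 .$$
By Jensen's inequality, its expectation is at least $\eta/16=\Omega(\log2k)$. Summing over blocks proves the theorem. ∎

## B Proof of Theorem 2

**The term $k$.** Let $d=4k$, and send $k+1$ distinct random coordinate vectors. In the first $k$ rounds $\mathrm{OPT}=0$, so an accurate subspace contains the new vector. Before the vector arrives, the expected diagonal entry of $P$ at its coordinate is at most $1/3$. Each of these rounds therefore costs $\Omega(1)$ in expectation.

**The term $\sqrt k/\varepsilon$.** Let $j$ be the largest integer with $8j^2-j\le k$, so that $j=\Theta(\sqrt k)$. We may assume $\varepsilon j\le1$, since otherwise the first term dominates.

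Put $d=k+j$, $\rho=1+2\varepsilon$ and $m=\lceil1/\varepsilon\rceil$. With $d$ rows, create a diagonal matrix that has $4j$ groups of $2j$ coordinates, with values $\rho^0,\dots,\rho^{4j-1}$. Give all remaining coordinates the value $\rho^{m+4j}$.

For $\ell=0,\dots,m-1$, raise the group of value $\rho^\ell$ to $\rho^{\ell+4j}$, one coordinate per row, in uniformly random order. This stream has $\kappa\le d\rho^{m+4j}=O(k)$.

Consider one of the first $j$ rows for a given $\ell$. Both before and after it, $\sigma=\rho^\ell$ and the permitted excess cost is $\varepsilon j\rho^\ell$. For an accurate $P$, identity (1) gives two facts.

- Before the row, $I-P$ has diagonal mass at most $j/2$ on coordinates of value above $\rho^\ell$. Since $\operatorname{tr}(I-P)=j$, it has mass at least $j/2$ on the others, of which there are at most $2j$. Its expected mass on the chosen coordinate is at least $1/4$.
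- After the row, its mass on that coordinate is at most $\varepsilon j/(\rho^{4j}-1)\le1/8$.

Allowing for failures, this entry drops by at least $1/10$ in expectation. The expected recourse is thus at least $mj/100=\Omega(\sqrt k/\varepsilon)$.

**Deterministic algorithms.** We adapt the usual paging adversary. Let $d=k+1$, and write $I-P_t=u_tu_t^\top$. Send $e_1,\dots,e_d$, followed by $T=\lfloor d/(8\varepsilon)\rfloor$ rows $a_t=\sqrt{8\varepsilon}\,u_{t-1}$.

During these $T$ rounds the trace is at most $2d$, so $1\le\mathrm{OPT}_t\le2$. Therefore
$$\mathrm{OPT}_{t-1}+8\varepsilon\langle u_t,u_{t-1}\rangle^2\le f_t(P_t)\le\mathrm{OPT}_t+2\varepsilon .$$
Summing, and using $d\ge8$, gives $\sum_t\langle u_t,u_{t-1}\rangle^2\le T/4+1/(8\varepsilon)\le T/2$. The recourse in these rounds is $2\sum_t(1-\langle u_t,u_{t-1}\rangle^2)\ge T$. ∎

## C Proof of Theorem 3

We first study $\Psi$ and a single step. We then bound the violation caused by one row, and finally the movement needed to repair it.

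**Lemma 1.** *Let $G,G'\succeq0$.*

*(a) $\frac12\operatorname{tr}(G(I-P))\le\Psi(G,P)\le\operatorname{tr}(G(I-P))$.*

*(b) If $G\preceq G'$, then $\Psi(G,P)\le\Psi(G',P)$.*

*(c) $|\Psi(G,P)-\Psi(G',P)|\le2\|G-G'\|_1$.*

*Proof.* Part (a) follows from
$$\operatorname{tr}(GP)\le\|GP\|_1\le\|G^{1/2}\|_F\|G^{1/2}P\|_F\le\tfrac12(\operatorname{tr}G+\operatorname{tr}(GP)).$$
By duality, $\Psi(G,P)=\min_{\|X\|_{\rm op}\le1}\operatorname{tr}(GN_X)$, where $N_X=I-\frac12(PX+X^\top P)$. Since $0\preceq N_X\preceq2I$, parts (b) and (c) follow. ∎

**Lemma 2.** *Let $P_s=\mathrm{Step}(G,P,s)$ with $0<s\le1$, and let $\gamma=\|(I-P)G\|_F$. Let $0\preceq H\preceq I$.*

*(a) $\operatorname{dist}(P,P_s)\le s\gamma$ and $\Psi(G,P_s)\le\Psi(G,P)-s\gamma^2/4$.*

*(b) If $HG=0$, then $\Psi(H,I-P_s)\le\Psi(H,I-P)$.*

*(c) If $HG=G$ or $HG=H$, then $\Psi(H,P_s)\le\Psi(H,P)$.*

*Proof.* Let $Y=U+sGO$ and $T=(Y^\top Y)^{1/2}$. We have $T^2=I+2sS+s^2O^\top G^2O$ and $0\preceq S\preceq I$, so
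$$I\preceq T^2\preceq I+2sS+s^2I\preceq4I.\tag{3}$$
The matrix $U_s=YT^{-1}$ is an orthonormal basis for $P_s$.

(a) We have $(I-P)U_s=s(I-P)GOT^{-1}$. Also $\|(I-P)GO\|_F=\gamma$, because $OO^\top G=G$. So (3) gives $s\gamma/2\le\operatorname{dist}(P,P_s)\le s\gamma$.

For the decrease we use a three-point inequality, as in the analysis of Regularized OBD [4]. Put $D=U_s-U$. Expanding,
$$\langle D,Y\rangle=\tfrac12\operatorname{tr}(TD^\top D)\ge\tfrac12\|D\|_F^2,\qquad\langle D,U\rangle=-\tfrac12\|D\|_F^2 .$$
Subtracting gives
$$s\langle D,GO\rangle\ge\|D\|_F^2\ge\|(I-P)U_s\|_F^2\ge s^2\gamma^2/4 .$$
Since $\langle U,GO\rangle=\operatorname{tr}S=\|GP\|_1$ and $\langle U_s,GO\rangle\le\|GP_s\|_1$, part (a) follows.

(b) If $J$ is symmetric and $JG=0$, then
$$JP_sJ=JUT^{-2}U^\top J\preceq JPJ.\tag{4}$$
Taking $J=H$ gives $H(I-P_s)H\succeq H(I-P)H$. This suffices, because $\|HQ\|_1=\operatorname{tr}\big((HQH)^{1/2}\big)$ for every projection $Q$.

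(c) Suppose $HG=G$. Then (4) applies to $J=(I-H^2)^{1/2}$, so each singular value of $JU_s$ is at most the corresponding one of $JU$. We have $U^\top H^2U=I-U^\top J^2U$, and likewise for $U_s$. Hence $\|HU_s\|_1\ge\|HU\|_1$.

Suppose instead that $HG=H$. Then $HU=HOS$ and $HY=HO(S+s)$. For $x\in[0,1]$ we have $(x+s)^2\ge x^2(1+2sx+s^2)$. With (3), this gives
$$HP_sH=HO(S+s)T^{-2}(S+s)O^\top H\succeq HOS^2O^\top H=HPH .\qquad∎$$

The next proof uses the classical Fourier method for perturbing functions of operators [12].

**Lemma 3.** *If $X$ is symmetric and $X'=X\pm aa^\top$, then $\|g(X')-g(X)\|_1\lesssim\ln(1+\|a\|^2)$.*

*Proof.* Put $w=\|a\|^2$ and $\psi(x)=g(x)-g(x/2)$. The function $\psi$ is smooth and compactly supported. It is therefore a smooth function of $(x-\mathrm i)/(x+\mathrm i)$ on the unit circle, and its Fourier coefficients there satisfy $\sum_m|m||\hat\psi_m|<\infty$.

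Let $W=(X-\mathrm i)(X+\mathrm i)^{-1}$, and define $W'$ from $X'$ in the same way. Both are unitary. Their difference $\pm2\mathrm i(X'+\mathrm i)^{-1}aa^\top(X+\mathrm i)^{-1}$ has rank one, so $\|W'-W\|_1\le2\min(1,w)$.

Telescoping gives $\|W'^m-W^m\|_1\le|m|\,\|W'-W\|_1$, and hence $\|\psi(X')-\psi(X)\|_1\lesssim\min(1,w)$. Finally, $g(x)=\sum_{j\ge0}\psi(2^{-j}x)$ and $\sum_{j\ge0}\min(1,2^{-j}w)\lesssim\ln(1+w)$. ∎

We now record some properties of the constraints. By construction, $G_b\preceq V$ and $H_b\preceq I-V$, so the rank conditions of Step hold.

For scales $b'<b$, both $y_b$ and $y_{b'}$ are multiples of $b'$, and $y_b<y_{b'}$. Thus $y_b\le y_{b'}-b'$. Also $\sigma+2b'\le\sigma+b$. It follows that
$$G_{b'}G_b=G_b,\qquad H_{b'}H_b=H_b\qquad(b'<b),\tag{5}$$
while $G_bH_{b'}=0$ for all pairs of scales. By Lemma 2, applied to $P$ or to $I-P$, **no step of Algorithm 1 increases the left side of any constraint in (2).**

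Since $y_b+b\le\sigma\le\lambda_k$, we also have
$$c(y_b)\le h(y_b,b)=512\,\varphi(\mu/b).\tag{6}$$

**Lemma 4.** *Suppose $P$ satisfies all upper constraints.*

*(a) For every real $y$ and every $v>0$ with $v\ge4(\sigma-y)$, we have $p\le h(y,v)$.*

*(b) If $P$ violates the lower constraint at scale $b$, then $c(y_b)\ge\varphi(\mu/b)$ and $b>\mu/k$.*

*Proof.* We use $\varphi(rx)\le r^2\varphi(x)$ for $r\ge1$.

(a) Take the scale $b\in(v/16,v/8]$. Let $N$ count the indices $i\le k$ with $\lambda_i<\sigma+2b$. The matrix $G_b$ is the identity on the other top eigenvectors. So Lemma 1(a) gives
$$p\le N+2\varphi(\mu/b)\le N+512\,\varphi(\mu/v).$$
Each counted index has $\lambda_i<y+v/2$, and so contributes at least $1$ to the second term of $h(y,v)$.

(b) A violation gives $c(y_b)<\Psi(H_b,I-P)\le p$. By (a), $h(y_b,v)\ge p$ for all $v\ge8b$. The infimum defining $c(y_b)$ may therefore be restricted to $v<8b$, so $c(y_b)\ge512\,\varphi(\mu/(8b))\ge\varphi(\mu/b)$. Since $p\le k$, this forces $b>\mu/k$. ∎

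**Lemma 5.** *Suppose $P$ satisfies (2) at all scales for $(C,\mu)$. Let $C'=C+aa^\top$, $w=\|a\|^2$ and $\mu'\ge\mu$. Then $P$ violates each constraint at scale $b$ for $(C',\mu')$ by at most $O(\ln(1+w/b))$.*

*Proof.* Primes denote the new quantities. Interlacing gives $\sigma\le\sigma'\le\lambda_k$.

For the upper constraint, $G_b'\preceq g((C'-\sigma-b)/b)$. By Lemma 3, the latter matrix is within $O(\ln(1+w/b))$ of $G_b$ in trace norm. The claim follows from Lemma 1(b), Lemma 1(c) and $\mu'\ge\mu$.

For the lower constraint, put $y=y_b'$ and $\hat H=g((y-C)/b)$. Lemmas 1 and 3 give
$$\Psi(H_b',I-P)\le\Psi(\hat H,I-P)+O(\ln(1+w/b)).$$
We show that $\Psi(\hat H,I-P)\le c(y)$, in two cases.

*Case 1: $y<\sigma$.* Take the scale $b_0$ with $b_0\le\sigma-y<2b_0$. Since $\sigma-y\le\sigma'-y<2b$, we have $b_0\le b$. So $y$ is a multiple of $b_0$, which means that $y=y_{b_0}$. Then $\hat H\preceq H_{b_0}$, and the old lower constraint at $b_0$ applies.

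*Case 2: $y\ge\sigma$.* Since $y\le\sigma'\le\lambda_k$, we have $\hat H\preceq I-V$. Hence $\Psi(\hat H,I-P)\le p$. Lemma 4(a) now applies to every $v>0$, so $p\le c(y)$.

It remains to compare $c(y)$ with $c'(y)$. The sum in $h'(y,v)$ vanishes for $v\le b$, so the infimum defining $c'(y)$ may be restricted to $v\ge b$. The quantity
$$\sum_{i\le k}\big[(y+v-\lambda_i)_+-(y+v-\lambda_i')_+\big]$$
is the total length of the intervals $[\lambda_i,\lambda_i']\cap[y,y+v]$ for $i\le k$. By interlacing, it is at most $\min(v,w)$. Therefore $c(y)\le c'(y)+2\min(1,w/b)$, which completes the proof. ∎

**Proof of Theorem 3.** We show by induction that $P_t$ satisfies (2) at all scales. At $t=0$ all left sides vanish, and we use the same $\mu$ as in round 1.

*Restoring the constraints.* Fix a round, and put $w=\|a_t\|^2$. For $b\ge\lambda_1$ we have $G_b=H_b=0$. For $b\le\mu/k$, the upper constraint holds because $p\le k$. By Lemma 4(b), the lower constraints at these small scales hold as soon as all upper constraints do. So only the scales visited by the algorithm need repair.

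Consider a call $\mathrm{Descend}(G,Q,c)$ at scale $b$ that takes at least one step. Since no step increases any left side in (2), three facts hold.

- The call starts with $\Psi(G,Q)\le c+e_b$, where $e_b\lesssim\ln(1+w/b)$ by Lemma 5.
- We have $c\ge\varphi(\mu/b)$, by definition or by Lemma 4(b).
- The constraint of the same type at scale $b/2$ holds throughout the call.

Let $\bar G$ be the matrix of that finer constraint. By (2) and (6), $\Psi(\bar G,Q)\le512\,\varphi(2\mu/b)\le2048c$. Using (5), Cauchy–Schwarz, $\bar G^2\preceq\bar G$ and Lemma 1(a),
$$\Psi(G,Q)\le\operatorname{tr}(G(I-Q))=\langle(I-Q)G,(I-Q)\bar G\rangle\le\gamma\sqrt{2\Psi(\bar G,Q)}\le64\gamma\sqrt c .$$
Write $\Psi=\Psi(G,Q)$. While $\Psi>c$, it follows that $\gamma\ge\sqrt\Psi/64$.

By Lemma 2(a), a step with $s<1$ ends the call, and a step with $s=1$ multiplies $\Psi$ by at most $1-2^{-14}$. So the call terminates with its constraint restored. This completes the induction.

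*Movement.* Each step lowers $\max(\Psi,c)$ by at least $s\gamma^2/4$. It moves a distance of at most $s\gamma\le(256/\sqrt\Psi)\,(s\gamma^2/4)$. The whole call therefore moves at most
$$256\int_c^{c+e_b}\frac{dx}{\sqrt x}\le512\min\Big\{\sqrt{e_b},\frac{e_b}{\sqrt c}\Big\}.$$
Summing over calls,
$$\operatorname{dist}(P_t,P_{t-1})\lesssim\sum_{b\le\mu}\sqrt{\frac b\mu}\,\ln\Big(1+\frac wb\Big)+\sum_{b>\mu}\sqrt{\frac wb}\lesssim\sqrt{\frac w\mu}.$$
The last step uses $\ln(1+x)\lesssim\min(x,x^{1/4})$, which makes the first sum geometric on both sides of $b=w$. Squaring gives the movement bound.

*Accuracy.* Every $x>0$ satisfies $x\le\sum_{b:\,3b\le x}3b$. Hence $(C-\sigma)_+\preceq\sum_b3b\,G_b$ and $(\sigma-C)_+\preceq\sum_b3b\,H_b$. By (1), (2), (6), Lemma 1(a) and $p\le k$,
$$f_t(P_t)-\mathrm{OPT}_t\le6144\sum_bb\min\{k,\varphi(\mu/b)\}.$$
The scales $b\le\mu/k$ contribute at most $2\mu$ to the sum, and so do the scales $b>\mu$. There are at most $1+\log_2k$ other scales, each contributing $\mu$. The total is at most $6144\mu(5+\log_2k)=\delta_t$. ∎

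## D Proof of Theorem 4

The rounds before $t_0$ cost at most $2k$ in total. There are $O(L)$ phases, so the first rounds of all parts cost $O(kL)$. We analyze the remaining rounds of the two parts separately.

### Part 1: $\sigma_t<\theta$

By the Sherman–Morrison formula, $I-B_t$ grows by a positive semidefinite rank-one matrix in each round. Its trace is at most $k+\mathrm{OPT}_t/\theta\le3k$. So Theorem 3 bounds the recourse of $\tilde P_t$ in one phase by
$$O(k\log(2k)/\delta)=O\big((k+\sqrt k/\varepsilon)\log2k\big).$$

*Accuracy.* Let $\beta_1\ge\dots\ge\beta_{d-k}$ be the eigenvalues of the compression of $B$ to $\ker\tilde P$. Let $\beta_i^*=\theta/(\lambda_{d+1-i}+\theta)\ge1/2$ be the $d-k$ largest eigenvalues of $B$. Cauchy interlacing gives $\beta_i\le\beta_i^*$, and Theorem 3 gives $\sum_i(\beta_i^*-\beta_i)\le\delta$. In particular, $\beta_i\ge1/4$.

For $x=Bz$ with $z\ne0$, Cauchy–Schwarz gives
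$$\frac{x^\top(C+\theta)x}{\|x\|^2}=\theta\,\frac{z^\top Bz}{\|Bz\|^2}\le\theta\,\frac{\|z\|^2}{z^\top Bz}.$$
By Courant–Fischer, the $i$-th smallest eigenvalue of the compression of $C+\theta$ to $\ker P$ is at most $\theta/\beta_i$. Therefore
$$f(P)-\mathrm{OPT}\le\theta\sum_i\Big(\frac1{\beta_i}-\frac1{\beta_i^*}\Big)\le8\theta\delta\le\varepsilon\,\mathrm{OPT}.$$

*Movement.* The matrix $X_t=B_t(I-\tilde P_t)$ has range $\ker P_t$, and its nonzero singular values are at least $1/4$. Since $I-P_t=X_tX_t^+$ and $P_{t-1}X_{t-1}=0$,
$$\operatorname{dist}(P_t,P_{t-1})\le4\|X_t-X_{t-1}\|_F\le4\|B_t-B_{t-1}\|_F+4\|\tilde P_t-\tilde P_{t-1}\|_F .$$
Also $\|B_t-B_{t-1}\|_F^2\le\operatorname{tr}(B_{t-1}-B_t)$, which sums to at most $3k$ in a phase. Over all phases, Part 1 thus costs $O((k+\sqrt k/\varepsilon)L^2)$.

### Part 2: $\sigma_t\ge\theta$

The flow $\dot Y=\Xi Y$ is linear and depends only on the stream. The covariance $K$ of a column solves $\dot K=\Xi K+K\Xi$, as does $\Sigma$. So at every time $s$, the columns of $Y$ are independent $N(0,\Sigma(s))$ vectors.

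By monotonicity, every intermediate matrix $C=C_{t-1}+sa_ta_t^\top$ satisfies $\sigma\ge\theta$ and $\mathrm{OPT}\le2\sqrt k\,\theta$. Fix one such matrix, and work in an eigenbasis of it. Let $R$ project onto the span of $Y$, and put $x_i=q\ln(\lambda_i+\theta)$. Define
$$D_i=\begin{cases}1-R_{ii},&i\le k,\\ R_{ii},&i>k,\end{cases}\qquad u_i=\begin{cases}\sqrt k/(k+1-i),&i\le k,\\ 1,&i>k,\end{cases}$$
and let $\pi_i=\mathbb ED_i$.

**Lemma 6.** *With probability at least $1-1/(nd)$, we have $f(R)\le(1+\varepsilon)\mathrm{OPT}$. Moreover, $\mathbb ER$ is diagonal, and for all $i$ and all $\nu\in[x_{k+1},x_k]$,*
$$\pi_i\,(1+|x_i-\nu|)^2\lesssim L^2u_i .$$

*Proof.* Write $Y=\operatorname{diag}(e^{x_i/2})Z$, where $Z$ is standard Gaussian with rows $z_i$. Flipping the signs of rows shows that $\mathbb ER$ is diagonal.

Split $Z$ into its first $k$ rows $Z_1$ and the rest $Z_2$, and put $\Gamma=\|Z_2Z_1^{-1}\|_F$. For $l\le k<i$, the $(i,l)$ entry of $Z_2Z_1^{-1}$ is $\langle z_i,\xi\rangle/\langle z_l,\xi\rangle$, where $\xi$ is a unit normal to the other rows of $Z_1$. This is a standard Cauchy variable. A union bound gives $\Pr(\Gamma>v)\le d^3/v$.

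The range of $R$ is the graph of the matrix $F$ with entries $F_{il}=e^{(x_i-x_l)/2}(Z_2Z_1^{-1})_{il}$. It contains $(e_l,Fe_l)$ and is orthogonal to $(-F^\top e_i,e_i)$. So $D_l\le\|Fe_l\|^2$ and $D_i\le\|F^\top e_i\|^2$. For every index $i$, this gives
$$D_i\le\Gamma^2e^{-|x_i-\nu|}.\tag{7}$$

*Accuracy.* Suppose $\Gamma\le e^{L/4}$, which fails with probability at most $1/(nd)$. Put $r_i=|x_i-x_{k+1}|$. By (1) and $\theta\le\sigma$,
$$f(R)-\mathrm{OPT}=\sum_i|\lambda_i-\sigma|D_i\le2\sigma\sum_i(e^{r_i/q}-1)D_i .$$
If $r_i\le L$, then $e^{r_i/q}-1\le\varepsilon/16$. Since $\sum_iD_i=2p$ and $\sigma p\le f(R)$, these terms total at most $\varepsilon f(R)/4$.

If $r_i>L$, then (7) gives $D_i\le e^{-r_i/2}$. These terms total at most $2\sigma de^{-L/4}\le\varepsilon\,\mathrm{OPT}/4$. Rearranging yields $f(R)\le(1+\varepsilon)\mathrm{OPT}$.

On the same event, $p\le f(R)/\sigma\le4\sqrt k$. Hence $\sum_{i\le k}\pi_i=\mathbb Ep\le5\sqrt k$.

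*Spreading of the mass.* By the Sherman–Morrison formula,
$$\frac{R_{ii}}{1-R_{ii}}=e^{x_i}z_i^\top\Big(\sum_{l\ne i}e^{x_l}z_lz_l^\top\Big)^{-1}z_i .$$
So $R_{ii}$ is nondecreasing in $x_i$ and nonincreasing in every other $x_l$. For $i<l$, exchanging $x_i$ and $x_l$ therefore cannot increase $R_{ii}$. By symmetry, the exchange turns its expectation into $\mathbb ER_{ll}$. Thus $\pi_1\le\dots\le\pi_k$, which gives $\pi_i\le5u_i$ for all $i$.

This proves the last claim when $r=|x_i-\nu|\le L$. When $r>L$, apply (7) and the tail bound with $v=e^{r/3}$ to get
$$\pi_i\le2d^3e^{-r/3}\le(2/d)e^{-r/6}.$$
Then $\pi_i(1+r)^2\lesssim1/d\le u_i$. ∎

**Lemma 7.** *If $x_i$ increases by $\Delta x_i$ in round $t$, then $\mathbb E\|R_t-R_{t-1}\|_F^2\lesssim L^2\sum_iu_i\,\Delta x_i$.*

*Proof.* The matrix $C_{t-1}+sa_ta_t^\top$ has an eigenbasis that is analytic in $s$ (Rellich's theorem). Let $\hat a_i$ be the coordinates of $a_t$ in this basis, ordered by eigenvalue. For all but finitely many $s$, we have $\dot\lambda_i=\hat a_i^2$, and so $\dot x_i=q\hat a_i^2/(\lambda_i+\theta)$.

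The derivative formula for matrix functions gives $\dot\Sigma_{il}=\hat a_i\hat a_l(e^{x_i}-e^{x_l})/(\lambda_i-\lambda_l)$, read as a limit when the eigenvalues coincide. Dividing by $e^{x_i}+e^{x_l}$,
$$\Xi_{il}=\hat a_i\hat a_l\,\frac{\tanh((x_i-x_l)/2)}{\lambda_i-\lambda_l}.$$
The logarithmic mean is at least the geometric mean, so $q|\lambda_i-\lambda_l|\ge\sqrt{(\lambda_i+\theta)(\lambda_l+\theta)}\,|x_i-x_l|$. Also $\tanh(r/2)/r\le2/(1+r)$ for $r>0$. Therefore
$$\Xi_{il}^2\le\frac{4\dot x_i\dot x_l}{(1+|x_i-x_l|)^2}.\tag{8}$$

Let $\nu$ be the value of $x_k$ at $s=0$. By interlacing, $x_{k+1}\le\nu\le x_k$ for all $s$, and the $x_l$ sweep out non-overlapping intervals. Hence
$$\alpha(s)=\sum_l\frac{\dot x_l}{(1+|x_l-\nu|)^2}\qquad\text{satisfies}\qquad\int_0^1\alpha\,ds\le2 .$$

The projection evolves by $\dot R=(I-R)\Xi R+R\Xi(I-R)$. Split $\Xi$ into blocks along $V$ and $V^\perp=I-V$. Then
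$$\|(I-R)\Xi R\|_F\le\|(I-R)V\Xi V\|_F+\|V^\perp\Xi V^\perp R\|_F+2\|V^\perp\Xi V\|_F .$$
Since $\mathbb ER$ is diagonal,
$$\mathbb E\|\dot R\|_F^2\lesssim\sum_{i,l}\pi_i\Xi_{il}^2+\sum_{l\le k<i}\Xi_{il}^2 .$$
In the first sum, use (8), Lemma 6 and $1+|x_l-\nu|\le(1+|x_i-\nu|)(1+|x_i-x_l|)$. In the second, use (8) and $|x_i-x_l|\ge|x_l-\nu|$. Together these give
$$\mathbb E\|\dot R\|_F^2\lesssim L^2\alpha\sum_iu_i\dot x_i .$$
Finally, by Minkowski's inequality and Cauchy–Schwarz,
$$\mathbb E\|R_t-R_{t-1}\|_F^2\le\Big(\int_0^1\big(\mathbb E\|\dot R\|_F^2\big)^{1/2}ds\Big)^2\lesssim L^2\int_0^1\alpha\,ds\int_0^1\sum_iu_i\dot x_i\,ds .\qquad∎$$

It remains to sum Lemma 7 over all rounds.

- For $i>k$, we have $\Delta x_i\le q\,\Delta\lambda_i/\theta$. These indices contribute at most $q\Lambda/\theta=q\sqrt k$ to $\sum u_i\Delta x_i$ in each phase.
- For $i\le k$, the number $\lambda_i+\theta$ never decreases, even across phases. It lies between $\mathrm{OPT}_{t_0}/\sqrt k$ and $2\|A_n\|_F^2$, so the increments of $x_i$ total $O(qL)$. Also $\sum_{i\le k}u_i=O(\sqrt kL)$.

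The expected recourse of $R_t$ is therefore $O(q\sqrt k\,L^4)=O(\sqrt k\,L^5/\varepsilon)$.

Each replacement of $R_t$ by $V_t$ adds at most $4k$ to the recourse. By Lemma 6, these replacements add at most $4$ in expectation, and they make every output accurate. Adding the cost of Part 1 and of the first rounds proves the theorem. ∎
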